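# On the size of semidefinite relaxations of the connected subgraph polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

If an $n$-vertex graph has independence number at most $a$, then one can optimize over its connected subgraph polytope in time $2^{O(a)}n^{O(1)}$, and the 0-1 bounds approximate the polytope within a factor $a$. We show that small semidefinite programs cannot do substantially better than the 0-1 bounds in the worst case. There is a constant $c>0$ such that, whenever $a\ge 1/c$ and $n\ge a/c$, some such graph has no semidefinite relaxation of size at most $(n/a)^{ca}$ within a factor $ca$. The relaxation may depend on the graph, but not on the objective. In this range an exact linear formulation of size $(n/a)^{O(a)}$ always exists, so the exponent and the factor are both tight up to constants. For the prize-collecting Steiner tree objective, every fixed approximation ratio requires size $(n/a)^{\Omega(a)}$ in the worst case, once $a$ and $n/a$ are large in terms of the ratio. The proofs use a lower bound on positive semidefinite rank that applies to any pair of sufficiently expanding Markov kernels, however sparse.

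**Keywords:** connected subgraph polytope; independence number; semidefinite extension complexity; maximum-weight connected subgraph; prize-collecting Steiner tree

## 1 Introduction

Political districts, forest reserves and gene modules are all modeled as connected sets of vertices. Throughout, $G=(V,E)$ is a simple graph with $n$ vertices and independence number $\alpha(G)$. A vertex set is *connected* if it is empty or induces a connected subgraph.

**Definition 1.** The *connected subgraph polytope* $\mathscr P(G)$ is the convex hull of the characteristic vectors $x^S$ of the connected sets $S\subseteq V$.

Wang, Buchanan and Butenko [22] found that the independence number governs this polytope. No facet has more than $\alpha(G)$ positive coefficients. The separator inequalities and 0-1 bounds describe $\mathscr P(G)$ exactly when $\alpha(G)\le2$. Moreover,
$$\mathscr P(G)\subseteq[0,1]^n\subseteq\alpha(G)\,\mathscr P(G).\tag{1}$$
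Rehfeldt, Franz and Koch [20] later gave a compact description for $\alpha(G)\le 3$.

Optimization stays easy for every fixed independence number. Contracting the edges between vertices of positive weight leaves at most $\alpha(G)$ such vertices. Dynamic programming then solves the maximum-weight connected subgraph (MWCS) problem in time $2^{O(\alpha(G))}n^{O(1)}$ [5].

Two questions follow. Does $\mathscr P(G)$ always have a formulation of size $f(\alpha(G))\,n^{O(1)}$? If not, can a formulation of that size improve the order of the factor in (1)? We answer both negatively, even when semidefinite constraints are allowed.

**Definition 2.** A *semidefinite relaxation of size $r\ge1$* of $\mathscr P(G)$ is a set
$$R=\{x\mid F(x,y)\succeq0\text{ for some }y\text{ with }(x,y)\in\mathcal A\}\supseteq\mathscr P(G),$$
where $\mathcal A$ is an affine space and $F$ is an affine map into the real symmetric $r\times r$ matrices. It is *within a factor $\gamma$* if $R\subseteq\gamma\mathscr P(G)$.

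A linear extended formulation with $r$ inequalities is the case of diagonal $F$. The relaxation may depend on $G$ in any way, but it must serve all objectives.

### 1.1 Our contributions

In Section 2, we give an exact linear formulation of size $O\big(\binom{\theta}{\alpha}3^{\alpha}(n+|E|)\big)$, where $\alpha=\alpha(G)$ and $V$ is partitioned into $\theta$ cliques.

In Section 3, we bound the positive semidefinite rank of matrices composed with expanding Markov kernels.

In Section 4, we enlarge a graph with suitable symmetries while keeping the independence number at most the original number of vertices. The enlarged graph has a slack matrix to which Section 3 applies.

In Section 5, we prove the main results. When $a$ and $n/a$ exceed an absolute constant, some $n$-vertex graph with $\alpha(G)\le a$ requires size $(n/a)^{\Omega(a)}$ even for a factor $\Omega(a)$ (Theorem 4). For the prize-collecting objective, the same worst-case size bound holds for each fixed ratio, with constants depending on the ratio (Theorem 5).

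### 1.2 Preliminaries and related work

For a weight vector $w$, let $\operatorname{opt}(w)$ be the maximum weight of a connected set, and let $\operatorname{prize}(w)$ be the sum of the positive weights. The matrix norm $\|\cdot\|$ is the Frobenius norm, and $\mathbb E$ denotes a uniform average.

The *psd rank* of a matrix $M$ is the least $r$ such that $M(u,y)=\operatorname{tr}(A(u)B(y))$ for some positive semidefinite (psd) $r\times r$ matrices $A(u),B(y)$. We use the factorization theorem in the following form.

**Lemma 1** ([3, 8]). *Let $R$ be a semidefinite relaxation of size $r$. Given finitely many inequalities $w^u\cdot x\le\eta$ valid for $R$ and finitely many points $x^y\in R$, the matrix $(\eta-w^u\cdot x^y)_{u,y}$ has psd rank at most $r+1$.*

For $I\subseteq[N]$ and $z\in\mathbb F_2^N$, put $\chi_I(z)=(-1)^{\sum_{i\in I}z_i}$. A *pseudo-expectation of degree $d$* is a linear functional $L$ on real functions of $z$ such that

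- $L(1)=1$ and $|L(\chi_I)|\le1$ for all $I$; and
- $L(p^2)\ge0$ whenever $p$ lies in the span of $\{\chi_I\mid |I|\le d\}$.

A nonnegative function of at most $d$ bits is such a square. Hence, on the functions of any fixed $d$ bits, $L$ is the expectation under a probability distribution.

Further facets of $\mathscr P(G)$ are studied in [16]. Gajarský, Hliněný and Tiwary [7] rule out linear formulations of size $f(k)n^{O(1)}$ for independent sets of size $k$. Unlike our problem, theirs is W[1]-hard.

Lee, Raghavendra and Steurer [13] introduced the strategy of approximating psd factors by low-degree squares and testing them with a pseudo-expectation. Recent papers obtain exponential or nearly exponential bounds by first averaging the factors: OpenAI [17] for perfect matchings, Kothari and Lin [11] for constraint satisfaction, and Pelleriti and Pokutta [18] for stable sets, tours and other problems. Section 3 follows their strategy. We give a full proof because we need sparse kernels and a bound that grows with their expansion. For nonnegative rank and the inner product gadget, a bound with this growth is due to Kothari, Meka and Raghavendra [12].

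## 2 An Exact Linear Formulation

We write a Dreyfus–Wagner recursion [6] as a linear system, in the manner of [15].

**Theorem 1.** *If $V$ is partitioned into $\theta$ cliques and $\alpha=\alpha(G)$, then $\mathscr P(G)$ has a linear extended formulation with $O\big(\binom{\theta}{\alpha}3^\alpha(n+|E|)\big)$ inequalities.*

*Proof.* Fix a family $\mathcal K$ of $\alpha$ of the cliques. Introduce vectors $p,c\in\mathbb R_+^V$, with $p$ supported on $\bigcup\mathcal K$, and variables $D(v,J)$ for $v\in V$ and $J\subseteq\mathcal K$. Impose
$$\begin{aligned}
D(v,J)&\le c_v&&\text{if every clique of }J\text{ contains }v,\\
D(v,J\cup J')&\le D(v,J)+D(v',J')&&\text{if }vv'\in E,\ J\cap J'=\emptyset,\\
p\big(\textstyle\bigcup J\big)-D(v,J)&\le1&&\text{for all }v,J.
\end{aligned}$$
There are $O(3^\alpha(n+|E|))$ inequalities. Let $W_{\mathcal K}$ be the set of vectors $p-c$ arising from solutions.

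First, $w\cdot x\le1$ is valid for each $w\in W_{\mathcal K}$. If a connected set $S$ contains $v$ and meets every clique of $J$, then $D(v,J)\le c(S)$. This follows by induction on $|S|$: split a spanning tree of $G[S]$ at an edge incident to $v$, and split $J$ accordingly. Taking for $J$ all cliques of $\mathcal K$ that meet $S$ gives $w(S)\le p(\bigcup J)-D(v,J)\le1$.

Conversely, suppose $w\cdot x\le1$ is valid and the positive entries of $w$ lie in $\bigcup\mathcal K$. Let $p,c$ be the positive and negative parts of $w$. Let $D(v,J)$ be the minimum of $p(V)$ and the values $c(S)$ over all sets $S$ as above. The first two families of constraints hold. So does the third, because adding the positive vertices of $\bigcup J$ to $S$ preserves both connectivity and $c(S)$. Thus $w\in W_{\mathcal K}$.

By [22, Lemma 2 and Proposition 2], each facet other than a nonnegativity bound has the form $w\cdot x\le1$ with at most $\alpha$ positive coefficients. Hence $\mathscr P(G)$ consists of the $x\ge0$ satisfying $\sup\{w\cdot x\mid w\in W_{\mathcal K}\}\le1$ for all $\mathcal K$. By linear programming duality, each of these $\binom\theta\alpha$ conditions has an extended formulation with $O(3^\alpha(n+|E|))$ inequalities. ∎

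For perfect graphs we may take $\theta=\alpha$, which gives size $O(3^\alpha(n+|E|))$. For any graph with $\alpha(G)\le a\le n/2$, taking $\theta=n$ gives size $O((3en/a)^an^2)=(n/a)^{O(a)}$.

## 3 A Lower Bound on Positive Semidefinite Rank

Let $\Omega$ be a finite set and $0<\lambda\le1$. A *$\lambda$-expanding kernel* is a doubly stochastic matrix $K$ on $\Omega$ such that $\|K\phi\|_2\le\lambda\|\phi\|_2$ for every $\phi$ of mean zero. Fix two such kernels $K_0,K_1$. For $z\in\mathbb F_2^N$ and $u,y\in\Omega^N$, put $K_z(u,y)=\prod_iK_{z_i}(u_i,y_i)$.

**Theorem 2.** *Let $M$ be a nonnegative matrix indexed by $\Omega^N\times\Omega^N$, and define*
$$f(z)=\mathbb E_u\sum_yK_z(u,y)M(u,y).$$
*If $L(f)\le-1$ for a pseudo-expectation $L$ of degree $d\ge\lambda N$, then the psd rank of $M$ is at least*
$$\frac1{\sqrt2\,\max M}\left(\frac d{8\lambda N}\right)^{d/2}.$$

The proof uses three lemmata. The first is a rescaling of the kind introduced in [4].

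**Lemma 2.** *A nonzero matrix $M$ of psd rank $r$ has a psd factorization with $\|A(u)\|\le r$ and $\|B(y)\|\le\max M$ for all $u,y$.*

*Proof.* Compress all factors to the sum of the ranges of the $A(u)$. Let $\bar A$ be a convex combination of the $A(u)$ with maximum determinant. It is positive definite, so after a change of basis we may assume that it is the identity. The derivative of $\log\det$ at $\bar A$ in the direction $A(u)-\bar A$ is nonpositive, so $\operatorname{tr}A(u)\le r$. Also $\operatorname{tr}B(y)=\operatorname{tr}(\bar AB(y))\le\max M$. Finally, the norm of a psd matrix is at most its trace. ∎

### 3.1 Two matrices

The next estimate is of Powers–Størmer type [19]. It does not involve the dimension, which allows us to iterate it.

**Lemma 3.** *For psd matrices $P_0,P_1$ of equal order, there is a psd block matrix $\Gamma=(\Gamma_{ij})_{i,j\in\{0,1\}}$ such that*
$$P_z=\Gamma_{00}+(-1)^z\sqrt\lambda\,(\Gamma_{01}+\Gamma_{10})+\lambda\Gamma_{11}\qquad(z=0,1)\tag{2}$$
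*and*
$$\|\Gamma\|^2\le\Big\|\frac{P_0+P_1}2\Big\|^2+\lambda^{-2}\Big\|\frac{P_0-P_1}2\Big\|^2.$$

*Proof.* Put $X=(P_0^{1/2}+P_1^{1/2})/2$ and $Y=(P_0^{1/2}-P_1^{1/2})/2$. Let $Z=[\,X\ \ \lambda^{-1/2}Y\,]$ and $\Gamma=Z^TZ$. Then (2) says that $P_z=(X+(-1)^zY)^2$, which is true. Moreover,
$$\|\Gamma\|^2=\|ZZ^T\|^2=\|X^2+\lambda^{-1}Y^2\|^2\le\operatorname{tr}X^4+\lambda^{-2}\big(2\operatorname{tr}X^2Y^2+\operatorname{tr}Y^4\big).$$
Since $(P_0+P_1)/2=X^2+Y^2$, we have $\operatorname{tr}X^4\le\|(P_0+P_1)/2\|^2$. Since $(P_0-P_1)/2=XY+YX$, we have
$$\|(P_0-P_1)/2\|^2=2\operatorname{tr}X^2Y^2+2\operatorname{tr}XYXY.$$
It remains to observe that
$$\operatorname{tr}XYXY-\operatorname{tr}Y^4=\operatorname{tr}\big((X+Y)\cdot Y(X-Y)Y\big)\ge0,$$
because $X+Y$ and $Y(X-Y)Y$ are psd. ∎

### 3.2 Products of kernels

**Lemma 4.** *Let $B(y)$, $y\in\Omega^N$, be psd matrices of equal order. There are psd block matrices $\Gamma(u)=(\Gamma_{IJ}(u))_{I,J\subseteq[N]}$ such that $\mathbb E_u\|\Gamma(u)\|^2\le\mathbb E_y\|B(y)\|^2$ and, for all $u$ and $z$,*
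$$\sum_yK_z(u,y)B(y)=\sum_{I,J}\lambda^{(|I|+|J|)/2}\chi_I(z)\chi_J(z)\,\Gamma_{IJ}(u).\tag{3}$$

*Proof.* First let $N=1$. For each $u$, apply Lemma 3 to $P_z(u)=\sum_yK_z(u,y)B(y)$. Then (3) is (2). Both $P_0$ and $P_1$ have mean $\bar B=\mathbb EB$. The parallelogram law and the expansion property, applied to each entry, give
$$\begin{aligned}
\mathbb E\|\Gamma\|^2&\le\|\bar B\|^2+\mathbb E\Big\|\frac{P_0+P_1}2-\bar B\Big\|^2+\lambda^{-2}\,\mathbb E\Big\|\frac{P_0-P_1}2\Big\|^2\\
&\le\|\bar B\|^2+\frac{\lambda^{-2}}2\big(\mathbb E\|P_0-\bar B\|^2+\mathbb E\|P_1-\bar B\|^2\big)\\
&\le\|\bar B\|^2+\mathbb E\|B-\bar B\|^2=\mathbb E\|B\|^2.
\end{aligned}$$

For general $N$, start with $\Gamma^0=B$. Suppose $\Gamma^{i-1}$ is a psd-valued function of $(u_1,\dots,u_{i-1},y_i,\dots,y_N)$. Fix all its arguments except $y_i$ and apply the case $N=1$. This gives a psd-valued function $\Gamma^i$ of $(u_1,\dots,u_i,y_{i+1},\dots,y_N)$, of twice the order, with $\mathbb E\|\Gamma^i\|^2\le\mathbb E\|\Gamma^{i-1}\|^2$.

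The average $\sum_{y_i}K_{z_i}(u_i,y_i)\Gamma^{i-1}$ is recovered from $\Gamma^i$ by the map in (2). That map is linear and depends only on $z_i$, so it commutes with averaging over the later coordinates. Composing these $N$ maps gives (3) for $\Gamma=\Gamma^N$. ∎

*Proof of Theorem 2.* Let $r$ be the psd rank of $M$. Take the factors from Lemma 2 and apply Lemma 4 to $B$. Put $Q_{IJ}=\mathbb E_u\operatorname{tr}(A(u)\Gamma_{IJ}(u))$. By (3),
$$f=\sum_{I,J}\lambda^{(|I|+|J|)/2}Q_{IJ}\,\chi_I\chi_J.$$
The matrix $Q$ is psd, since $\sum_{I,J}c_Ic_J\Gamma_{IJ}(u)$ is psd for every real vector $c$. By Cauchy–Schwarz,
$$\|Q\|^2\le\mathbb E\|A\|^2\cdot\mathbb E\|\Gamma\|^2\le(r\max M)^2.$$

The terms of $f$ with $|I|,|J|\le d$ form a sum of squares on which $L$ is nonnegative. For the other terms we use $|L(\chi_I\chi_J)|\le1$ and Cauchy–Schwarz again:
$$1\le-L(f)\le\|Q\|\Big(2\sum_{|I|>d}\lambda^{|I|}\sum_J\lambda^{|J|}\Big)^{1/2}.$$
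Let $t=d/(\lambda N)\ge1$. The first sum is at most $t^{-d}(1+\lambda t)^N\le(e/t)^d$. The second is $(1+\lambda)^N\le e^d$. Since $e^2<8$, we obtain $1\le\sqrt2\,r\,(\max M)(8/t)^{d/2}$. ∎

## 4 Large Graphs with Small Independence Number

**Definition 3.** A *template on $N$ bits* is a graph $H$ of the following form. There is a finite set of *types* $t$, each with a *scope* $I_t\subseteq[N]$. The vertices are the pairs $(t,\zeta)$ with $\zeta\in\mathbb F_2^{I_t}$. For every $z\in\mathbb F_2^N$, the translation
$$(t,\zeta)\mapsto(t,\zeta)+z:=(t,\zeta+z|_{I_t})$$
is an automorphism of $H$. A weight vector is *regular* if each type can be labeled either a *prize type*, with only nonnegative weights, or a *cost type*, with only nonpositive weights.

If $S$ is connected in $H$, then so is each translate $S+z$. Thus $w(S+z)\le\operatorname{opt}(w)$ for all $z$. The next theorem says that if a pseudo-expectation violates this inequality, then so does every small relaxation for an enlarged graph, up to an additive loss of one.

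**Theorem 3.** *Let $H$ be a template on $N$ bits with at most $a$ vertices and with scopes of size at most $q$. Let $w$ be regular with $\|w\|_1\le a^2$, and let $S$ be connected in $H$. Let $L$ be a pseudo-expectation of degree $d$, where $1\le q\le d\le N$, and put $g=L(z\mapsto w(S+z))$.*

*If $n/a\ge(16N/d)^{500q}$, there is an $n$-vertex graph $G$ with $\alpha(G)\le a$ and the following property. For every semidefinite relaxation $R$ of $\mathscr P(G)$ of size at most*
$$\frac{(n/a)^{d/(1200q)}}{6na^2},\tag{4}$$
*some weight vector $w'$ on $G$ satisfies*
$$\operatorname{opt}(w')=\operatorname{opt}(w),\qquad\operatorname{prize}(w')=\operatorname{prize}(w),\qquad\sup_{x\in R}w'\cdot x\ge g-1.$$

The rest of this section proves Theorem 3. Put $\ell=\lfloor\log_2(n/a)/(241q)\rfloor$ and $\lambda=2^{-\ell}$. The hypothesis gives $\ell\ge7$, as well as
$$2^{\ell/2}\ge8N/d\qquad\text{and}\qquad2^{\ell/4}\ge(n/a)^{1/(1200q)}.\tag{5}$$

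### 4.1 Sparse kernels

Let $\Omega=\mathbb F_2^{241\ell}$. For $\Sigma\subseteq\Omega$, write $j\Sigma$ for the set of sums of $j$ elements of $\Sigma$, with repetitions allowed. We use the small-bias construction of Alon, Goldreich, Håstad and Peralta [1].

**Lemma 5.** *There are a random vector $\sigma\in\Omega$, with support $\Sigma\ni0$, and an element $\tau\notin12\Sigma$ such that both kernels*
$$K_z(u,y)=\Pr[y=u+z\tau+\sigma]\qquad(z=0,1)$$
*are $\lambda$-expanding.*

*Proof.* Choose $b,c$ independently and uniformly from the field with $2^{10\ell}$ elements. Let $\sigma=(\operatorname{Tr}(bc^j))_{0\le j<241\ell}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Taking $b=0$ shows that $0\in\Sigma$. Also $|12\Sigma|\le2^{240\ell}<|\Omega|$, so $\tau$ exists.

A nontrivial character of $\Omega$ takes the value $(-1)^{\operatorname{Tr}(b\,p(c))}$ at $\sigma$, for a nonzero polynomial $p$ of degree less than $241\ell$. Its mean is $\Pr[p(c)=0]\le241\ell/2^{10\ell}\le\lambda$. The characters form an orthogonal eigenbasis of both kernels, and the eigenvalues are these means up to sign. ∎

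Since $0\in\Sigma$, we have $\tau\notin j\Sigma$ for all $j\le12$.

### 4.2 The enlarged graph

The vertices of $G$ are the pairs $(t,\xi)$ with $t$ a type and $\xi\in\Omega^{I_t}$. For $u\in\Omega^N$ and a vertex $p=(t,\zeta)$ of $H$, define a *center*, a *ball* and a *cell* by
$$\begin{aligned}
c_u(p)&=\big(t,(u_i+\zeta_i\tau)_{i\in I_t}\big),\\
B_u(p)&=\{(t,\xi)\mid\xi_i\in u_i+\zeta_i\tau+\Sigma\text{ for all }i\in I_t\},\\
C_u(p)&=\{(t,\xi)\mid\xi_i\in u_i+\zeta_i\tau+2\Sigma\text{ for all }i\in I_t\}.
\end{aligned}$$
Then $c_u(p)\in B_u(p)\subseteq C_u(p)$. For fixed $u$ the cells are disjoint, because $\tau\notin4\Sigma$.

Two distinct vertices of $G$ are **nonadjacent** if, for some $u$, they lie in cells $C_u(p)$ and $C_u(p')$ with $p,p'$ distinct and nonadjacent in $H$. All other pairs are adjacent. So far there are at most $a|\Omega|^q\le n$ vertices. We add universal vertices, belonging to no cell, until there are exactly $n$.

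**Lemma 6.** *Distinct vertices of $C_u(p)$ and $C_u(p')$ are adjacent if and only if $p$ and $p'$ are equal or adjacent. Moreover, $\alpha(G)\le a$.*

*Proof.* Suppose two vertices lie in $C_u(t,\zeta)$ and $C_u(t',\zeta')$, respectively, and also in $C_{u'}(t,\eta)$ and $C_{u'}(t',\eta')$. For $i\in I_t\cap I_{t'}$, the element $u_i+u_i'$ belongs to both
$$(\zeta_i+\eta_i)\tau+4\Sigma\qquad\text{and}\qquad(\zeta'_i+\eta'_i)\tau+4\Sigma.$$
As $\tau\notin8\Sigma$, we get $\zeta_i+\eta_i=\zeta_i'+\eta_i'$. So a single translation sends $(t,\zeta)$ to $(t,\eta)$ and $(t',\zeta')$ to $(t',\eta')$. Translations preserve equality and adjacency, which proves the first claim.

Now fix a type $t$ and an independent set of vertices of that type, containing some $(t,\xi^0)$. Each member $(t,\xi)$ has a pattern $\eta\in\mathbb F_2^{I_t}$ with $\xi_i+\xi_i^0\in\eta_i\tau+4\Sigma$ for all $i$. If distinct members $(t,\xi),(t,\xi')$ had the same pattern, then $\xi_i+\xi_i'\in8\Sigma$ for all $i$. But they are nonadjacent, so $\xi_i+\xi_i'\in\tau+4\Sigma$ for some $i$. This contradicts $\tau\notin12\Sigma$.

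Thus the set has at most $2^{|I_t|}$ members. Summing over types gives $\alpha(G)\le|V(H)|\le a$. ∎

### 4.3 The slack matrix

For $u\in\Omega^N$, define weights $w^u$ on $G$ as follows.

- If $p$ has a prize type, its center gets weight $w_p$, and the rest of $C_u(p)$ gets weight $0$.
- If $p$ has a cost type, every vertex of $C_u(p)$ gets weight $w_p$.
- Every remaining vertex gets weight $-a^2$.

Clearly $\operatorname{prize}(w^u)=\operatorname{prize}(w)$. A connected set that leaves the cells has weight at most $0$. By Lemma 6, any other connected set projects to a connected set of $H$ of at least the same weight. The centers induce a copy of $H$ with weights $w$. Hence $\operatorname{opt}(w^u)=\operatorname{opt}(w)$.

For $y\in\Omega^N$, let $S_y$ consist of the ball $B_y(p)$ for each $p\in S$ of prize type, and the center $c_y(p)$ for each $p\in S$ of cost type. This set is connected by Lemma 6.

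Suppose $K_z(u,y)>0$, that is, $y_i\in u_i+z_i\tau+\Sigma$ for all $i$. Then
$$c_u(p+z)\in B_y(p)\subseteq C_u(p+z)$$
for every $p$. So each $p\in S$ contributes exactly $w_{p+z}$ to $w^u(S_y)$, and
$$w^u(S_y)=w(S+z).\tag{6}$$

*Proof of Theorem 3.* Let $R$ have size $r$, and suppose $w^u\cdot x\le g-1$ is valid on $R$ for every $u$. By Lemma 1, the matrix $M(u,y)=g-1-w^u(S_y)$ has psd rank at most $2r$. By (6), its function $f$ in Theorem 2 is $g-1-w(S+z)$, so $L(f)=-1$.

The indicator of $p\in S+z$ depends on at most $q\le d$ bits, so its pseudo-expectation lies in $[0,1]$. Hence $g\le a^2$ and $\max M\le2na^2$. By (5), $d/(8\lambda N)\ge2^{\ell/2}$, and Theorem 2 gives
$$2r\ge\frac{2^{\ell d/4}}{2\sqrt2\,na^2}\ge\frac{(n/a)^{d/(1200q)}}{2\sqrt2\,na^2}.$$
Thus $r$ exceeds (4). For a relaxation of size at most (4), some $w^u$ therefore serves as $w'$. ∎

## 5 The Strength of Small Semidefinite Relaxations

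### 5.1 Random parity systems

Both of our templates come from a system
$$\sum_{i\in T_j}z_i=b_j\qquad(j=1,\dots,m)\tag{7}$$
in unknowns $z_1,\dots,z_k\in\mathbb F_2^s$, where $m=\Delta k$. The triples $T_j\subseteq[k]$ and the vectors $b_j\in\mathbb F_2^s$ are independent and uniformly random. The following lemma is the argument of Grigoriev [9] and Schoenebeck [21]. We include it to fix the parameters.

**Lemma 7.** *Let $d=\lfloor k/(8(128\Delta)^4)\rfloor$ and assume $d\ge3s$. With probability at least $2/3$, there is a pseudo-expectation $L$ of degree $d$ on the $ks$ bits with the following property. If a function depends only on $(z_i)_{i\in T_j}$ and vanishes whenever equation $j$ holds, then $L$ maps it to zero.*

*Proof.* Let $1\le h\le8d$ and $v=\lfloor7h/4\rfloor$. The probability that some $h$ triples lie inside a set of $v$ indices is at most
$$\binom mh\binom kv\Big(\frac vk\Big)^{3h}\le\big(32\Delta(h/k)^{1/4}\big)^h\le4^{-h}.$$
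So, with probability at least $2/3$, any $h\le8d$ triples cover at least $7h/4$ indices. At least $2(7h/4)-3h=h/2$ of these are covered exactly once.

View (7) as $ms$ scalar equations, forming $s$ systems on disjoint sets of bits. For a set $J$ of scalar equations, let $\partial J$ be the set of bits occurring an odd number of times, and let $b(J)$ be the sum of the right-hand sides. We have shown that
$$|\partial J|\ge|J|/2\qquad\text{whenever }|J|\le8d.\tag{8}$$
Put $L(\chi_{\partial J})=(-1)^{b(J)}$ for $|J|\le4d$, and let $L$ vanish on all other characters. By (8), this is well defined.

Let $I,I',I''$ have size at most $d$, with $I\triangle I'=\partial J$ and $I'\triangle I''=\partial J'$, where $|J|,|J'|\le4d$. Then (8) gives $|J\triangle J'|\le4d$, so
$$L(\chi_I\chi_{I''})=L(\chi_I\chi_{I'})\,L(\chi_{I'}\chi_{I''}).$$
The matrix $(L(\chi_I\chi_{I'}))_{|I|,|I'|\le d}$ is therefore block diagonal, with blocks $\varepsilon\varepsilon^T$ for sign vectors $\varepsilon$. It is psd, so $L$ is a pseudo-expectation of degree $d$.

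On the $3s$ bits of equation $j$, $L$ is a true expectation. Taking $|J|=1$ shows that the corresponding distribution satisfies equation $j$ with probability one. ∎

### 5.2 Maximum-weight connected subgraphs

**Theorem 4.** *There is a constant $c>0$ such that, for all integers $a\ge1/c$ and $n\ge a/c$, some $n$-vertex graph $G$ with $\alpha(G)\le a$ has the following property. No semidefinite relaxation of $\mathscr P(G)$ of size at most $(n/a)^{ca}$ is within a factor $ca$.*

The template's weights come from an indegree inequality with one lifted vertex. Wang et al. used the same device to show that lifting these inequalities is NP-hard [22, Theorem 7].

*Proof.* Take $s=1$, $\Delta=100$ and $k=\lfloor a/1504\rfloor$.

Fix $z\in\mathbb F_2^k$ and $U\subseteq[k]$ with $|U|\le k/10$. A random equation avoids $U$ and is violated by $z$ with probability at least $0.35$. By Hoeffding's inequality, the probability that fewer than $m/4$ equations do so is at most $e^{-m/50}=e^{-2k}$. There are at most $4^k$ pairs $(z,U)$. For large $k$, we may therefore fix a system that has a functional $L$ as in Lemma 7 and has at least $m/4$ such equations for every pair $(z,U)$.

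The template $H$ has the following vertices.

- A *hub*, with empty scope.
- A private *terminal* for each variable and for each equation, with empty scope.
- For each $i\in T_j$, two *terminals* $(i,j,0)$ and $(i,j,1)$, forming a type with scope $\{i\}$.
- For each variable $i$, a type with scope $\{i\}$, whose vertices are *selectors*. The selector for $\zeta\in\mathbb F_2$ is adjacent to the hub, to the private terminal of $i$, and to $(i,j,\zeta)$ for every $T_j\ni i$.
- For each equation $j$, a type with scope $T_j$, whose vertices are also *selectors*. The selector for $\zeta\in\mathbb F_2^{T_j}$ is adjacent to the hub, to the private terminal of $j$, and to $(i,j,\zeta_i+1)$ for every $i\in T_j$.

There are no other edges, and translations are automorphisms. The template has $1+3k+15m\le a$ vertices, of which $P=k+7m$ are terminals.

An equation selector is *bad* if its assignment violates its equation. All other selectors are *good*. A *packing* is a set of good selectors, no two of which have a common terminal neighbor. Let $\nu$ be the largest size of a packing.

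Terminals have weight $1$. A good selector with $h$ terminal neighbors has weight $1-h$. Bad selectors have weight $-P$, and the hub has weight $1-\nu$. This vector $w$ is regular, and $\|w\|_1\le a^2$.

*Claim 1: $\operatorname{opt}(w)=1$.* A single terminal has weight $1$, and a set containing a bad selector has weight at most $0$. So let $X$ be a connected set with no bad selector.

If $X$ omits the hub, each edge of $H[X]$ joins a selector to a terminal. Hence $w(X)\le|X|-|E(H[X])|\le1$.

If $X$ contains the hub, then each terminal in $X$ is adjacent to a selector in $X$. So the weight of $X$ without the hub is at most the total weight of its selectors plus the number of terminals adjacent to them. This bound does not decrease when we discard a selector that shares a terminal with another: we save $h-1$ and lose at most $h-1$ terminals. Repeating this step leaves a packing, for which the bound equals its size. Hence $w(X)\le\nu+(1-\nu)=1$.

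*Claim 2: $\nu\le k+m-k/10$.* Because of the private terminals, a packing has at most one selector per variable and per equation. Let $U$ be the set of variables without a selector, and let $z$ extend the selected values. If $|U|>k/10$, we are done. Otherwise at least $m/4$ equations avoid $U$ and are violated by $z$. A selector in the packing for such an equation would have to agree with $z$, so it would be bad. Hence these $m/4\ge k/10$ equations have no selector.

Now let $S$ consist of the hub, all terminals, and all selectors with $\zeta=0$. This set is connected. Each terminal is adjacent to exactly one of the $k+m$ selectors of $S+z$. Writing $\operatorname{viol}(z)$ for the number of violated equations, we get
$$w(S+z)=1-\nu+k+m-(P-3)\operatorname{viol}(z).$$
Since $L(\operatorname{viol})=0$, Claim 2 gives $g-1\ge k/10$.

Apply Theorem 3 with $N=k$, $q=3$ and $d=\Theta(a)$. For small enough $c$, its hypotheses hold and $k/10>ca$. The bound (4) is $(n/a)^{\Omega(a)}/(6a^3\cdot n/a)$, which is then at least $(n/a)^{ca}$. So for each relaxation of at most this size, some inequality $w'\cdot x\le1$ is valid for $\mathscr P(G)$, while $w'\cdot x>ca$ at a point of the relaxation. ∎

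Theorems 1 and 4 together give the following.

**Corollary 1.** *For $a\ge1/c$ and $n\ge a/c$, the worst-case linear and semidefinite extension complexities of $\mathscr P(G)$, over $n$-vertex graphs with $\alpha(G)\le a$, are both $(n/a)^{\Theta(a)}$. In particular, neither is bounded by $f(\alpha(G))\,n^{O(1)}$ for any function $f$.*

Taking $a=\lfloor\log_2n\rfloor$ gives graphs on which MWCS is solvable in polynomial time for all weights, yet every polynomial-size semidefinite relaxation is off by a factor $\Omega(\log n)$.

### 5.3 Prize-collecting Steiner trees

Large gaps for MWCS could be blamed on cancellation between positive and negative weights. The node-weighted prize-collecting objective has no such cancellation. It minimizes the cost paid plus the prize lost:
$$\varphi_w(x)=\sum_{w_v<0}|w_v|x_v+\sum_{w_v>0}w_v(1-x_v)=\operatorname{prize}(w)-w\cdot x.$$
Its minimum over $\mathscr P(G)$ is $\varphi_w^*=\operatorname{prize}(w)-\operatorname{opt}(w)$.

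**Theorem 5.** *There is a constant $C$ such that, for all integers $\beta\ge1$, $a\ge2^{C\beta}$ and $n\ge2^{C\beta^2}a$, some $n$-vertex graph $G$ with $\alpha(G)\le a$ has the following property. For every semidefinite relaxation $R$ of $\mathscr P(G)$ of size at most $(n/a)^{a/2^{C\beta}}$, there is a weight vector $w$ with $\varphi_w^*>0$ and $\inf_R\varphi_w\le\varphi_w^*/\beta$.*

*Proof.* We prove the statement with ratio $\beta/2$. Replacing $\beta$ by $2\beta$ and enlarging $C$ then gives the theorem. The template is a set cover instance in the spirit of Lund and Yannakakis [14]. Take $s=30\beta+1$, $\Delta=100\beta^2$ and $k=\lfloor a/2^{140\beta}\rfloor$.

Fix lists $A_1,\dots,A_k\subseteq\mathbb F_2^s$ of total size at most $\beta k$. At most $k/10$ lists have more than $10\beta$ elements, and a random triple avoids these with probability at least $0.7$. In that case its three lists span a space of dimension at most $s-1$. So, with probability at least $0.35$,
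$$b_j\notin\operatorname{span}\bigcup_{i\in T_j}A_i.\tag{9}$$
The probability that no equation satisfies (9) is at most $0.65^m\le2^{-62\beta^2k}$. There are at most $(e2^s)^{\beta k}\le2^{33\beta^2k}$ choices of lists. We may therefore fix a system that has a functional $L$ as in Lemma 7 and in which, for every choice of lists, some $j$ satisfies (9).

The template has the following vertices and no edges besides those listed.

- A hub of weight $0$, with empty scope.
- For each $i$, a type whose scope is the $s$ bits of $z_i$. Its vertices are *selectors* $(i,\zeta)$, which have weight $-1$ and are adjacent to the hub.
- For each $j$ and each $h\in\mathbb F_2^s$ with $h\cdot b_j=1$, a type whose scope is the $3s$ bits of $(z_i)_{i\in T_j}$. Its vertex $(j,h,\xi)$ is adjacent to the selector $(i,\zeta)$ when $i\in T_j$ and $h\cdot(\xi_i+\zeta)=1$. This vertex has weight $\beta k$ if $\xi=0$, and weight $0$ otherwise.

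Translations are automorphisms, and there are at most $1+2^sk+2^{4s}m\le a$ vertices. The weight vector $w$ is regular, with $\|w\|_1\le a^2$.

We claim that $\varphi_w^*\ge\beta k$. A connected set of smaller value contains every vertex $(j,h,0)$ and has fewer than $\beta k$ selectors. These selectors define lists $A_i$, so some $j$ satisfies (9). Choose $h$ orthogonal to the span in (9), with $h\cdot b_j=1$. Then $(j,h,0)$ has no neighbor in the set. But the set contains all $2^{s-1}\ge2$ positive vertices for this $j$, so it is disconnected. This proves the claim.

Let $S$ consist of the selectors $(i,0)$ and all their neighbors. It is connected, and
$$\varphi_w(x^{S+z})=k+\beta k\cdot\big|\{(j,h)\mid h\cdot b_j=1\text{ and }h\cdot z_i=0\text{ for all }i\in T_j\}\big|.$$
A pair $(j,h)$ is counted only if equation $j$ is violated. By Lemma 7, $L$ maps this function to $k$, so $g=\operatorname{prize}(w)-k$. The vector $w'$ supplied by Theorem 3 therefore has $\varphi_{w'}^*\ge\beta k$ and $\inf_R\varphi_{w'}\le k+1\le2k$.

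It remains to check the parameters, with $N=ks$ and $q=3s$. For large $C$ we have $q\le d\le N$ and $N/d=O(\beta^9)$, so $(16N/d)^{500q}\le2^{C\beta^2}\le n/a$. Also $d/(1200q)\ge a/2^{C'\beta}$ for an absolute constant $C'$. The denominator of (4) is at most $(n/a)^{7\log_2a}$, and $7\log_2a\le a/2^{C'\beta+1}$ when $C$ is large. Hence (4) is at least $(n/a)^{a/2^{C\beta}}$. ∎

Fix $0<\epsilon<1$ and take $\beta=\lfloor(\epsilon/C)\log_2a\rfloor$. For large $a$ and $n\ge a^{1+\log_2a}$, Theorem 5 gives a worst-case ratio $\Omega(\log a)$ for relaxations of size up to $(n/a)^{a^{1-\epsilon}}$.

This order cannot be raised. Consider the convex hull of the origin and the $n$ faces $x_r=1$ of the separator relaxation. It has a polynomial-size formulation by [22, Proposition 5] and [2]. Given a point $x$ of such a face, keep $r$ and the positive-weight vertices with $x_v\ge1/2$. This at most doubles the lost prize. The kept vertices induce at most $a$ components, and the vertex capacities $2x$ support a unit flow from $r$ to each. The flow relaxation of node-weighted Steiner tree with $t\ge2$ terminals has integrality gap $O(\log t)$ [10]. So the components can be joined at $O(\log a)$ times the cost of $x$.

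## 6 Conclusion

A small independence number makes connectivity easy for dynamic programming, but it does not guarantee a small convex formulation. When $a$ and $n/a$ are large, size $(n/a)^{O(a)}$ suffices for an exact linear formulation on all graphs with $\alpha(G)\le a$. Below size $(n/a)^{ca}$, even semidefinite programs improve on the 0-1 bounds by only a constant factor in the worst case.

The lower bounds concern relaxations chosen before the objective is known. They do not apply after preprocessing that uses the weights. Indeed, the proof of Theorem 1 needs only one family $\mathcal K$ once the positive weights are known to lie in it.

We have not optimized any constants. It remains open to determine the best constant in the exponent, and the smallest multiple of $\alpha(G)$ that polynomial-size relaxations can guarantee.
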